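\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{alemma}{Lemma}
\theoremstyle{definition}
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Xb}{\overline{X}}
\newcommand{\Db}{\overline{D}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\re}{\operatorname{Re}}

\title{The optimal approximate rank of multi-stage convex relaxation for noisy structured low-rank matrix recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

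\begin{abstract}
This paper asks how close to rank $r$ a sequence of convex programs can bring a feasible matrix, when a rank $r$ target $\Xb$ is observed with noise level $\delta$ under an arbitrary convex constraint. For isometric measurements and small noise, the answer is governed by $\theta=\delta^2/(2\sigma_r(\Xb))$. Two stages bring the nuclear norm distance to rank $r$ down to $\theta$. Improving this constant takes exponentially many stages and is NP-hard, while the algorithm of Bi, Pan and Sun can stall at $4\theta$. In the Schatten $p$-norm, the optimal distance after $T$ stages is of order $\theta\min\{1,r/\log T\}^{1-1/p}$, and a randomized multi-stage relaxation attains it. We find the exact constant for every $p$ when the rank is large, and for the spectral norm when the rank is one. In the latter case the extremal constraints come from a trigonometric moment curve. For general measurements the stage bounds hold up to the restricted condition number.
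\end{abstract}

\section{Introduction}

In noisy structured low-rank matrix recovery one observes $b=\A\Xb+\xi$, where $\A:\R^{n_1\times n_2}\to\R^m$ is linear and $\|\xi\|\le\delta$ for a given $\delta>0$. The target $\Xb$ has rank $r\ge1$ and lies in a compact convex set $\Omega$ that encodes its structure. One seeks a matrix of smallest rank in
\[
 \F:=\{X\in\Omega:\ \|\A X-b\|\le\delta\}.
\]
Nuclear norm minimization gives an accurate estimate under restricted isometry conditions \cite{RFP,CP}, but this estimate need not have low rank. On correlation or density matrices, for example, the nuclear norm is constant.

Bi, Pan and Sun \cite{BPS} addressed this difficulty by solving the sequence of convex problems
\begin{equation}\label{bps}
 X^{j}\in\mathop{\arg\min}_{X\in\F}\big\{\|X\|_*-\langle W^{j-1},X\rangle\big\},\qquad W^0=0,
\end{equation}
where $W^j$ is computed from the SVD of $X^j$. Their analysis applies to every $\Omega$. Besides the error, it bounds an \emph{approximate rank} of $X^j$, namely the nuclear norm of the component of $X^j$ normal to the rank $r$ manifold at $\Xb$. This bound decreases with $j$, but it stays above $4\delta^2/\sigma_r(\Xb)$ even when $\A$ is an isometry. In their completion experiments, on the other hand, the final rank is exactly $r$.

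This contrast leads to our question: \emph{how small can the approximate rank be made by $T$ convex stages, if the stages may be designed freely?} The normal component at $\Xb$ can be nonzero for a matrix of rank $r$, so we use the intrinsic measure
\[
 \tau_p(X):=\big\|(\sigma_{r+1}(X),\ldots,\sigma_{n_1}(X))\big\|_p,\qquad 1\le p\le\infty.
\]
It is the Schatten $p$-distance from $X$ to the matrices of rank at most $r$. Its minimum over $\F$ is zero, so any obstruction is computational.

\subsection{Main contribution}

We answer the question by matching upper and lower bounds. Put
\[
 \theta:=\frac{\delta^2}{2\sigma_r(\Xb)},\qquad
 \Theta_p(s):=\sup_{d=1,2,\ldots}d^{\,1/p-1}e^{-s/d}.
\]
Table \ref{tab} gives the smallest value of $\tau_p/\theta$ that $T\ge2$ stages can guarantee for all $\Omega$. Here $\A$ is an isometry, the noise is small, and $n_1$ is large compared with $r$ and $\log T$. The precise statement, for general $\A$, is Theorem \ref{main}.

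\begin{table}[htbp]
\centering
\caption{Optimal approximate rank after $T$ stages}\label{tab}
\smallskip
\begin{tabular}{|l|l|l|}
\hline
norm & regime & optimal $\tau_p/\theta$\\ \hline
$p=1$ & every $r$ and $T$ & $1-o(1)$\\
every $p$ & every $r$ and $T$ & of order $\min\{1,r/\log T\}^{1-1/p}$\\
every $p$ & $r\to\infty$, $2\log T/r\to s$ & $\Theta_p(s)+o(1)$\\
$p=\infty$ & $r=1$, $T\to\infty$ & $(1+o(1))/(2\log T)$\\ \hline
\end{tabular}
\end{table}

Thus the floor in \cite{BPS} is real in the nuclear norm, and its sharp level is reached by the second stage of \eqref{bps} with a different choice of $W^1$. In every other Schatten norm further stages help. The optimal rate is attained by letting the point of linearization perform a random walk driven by the dual solutions.

The lower bounds allow arbitrary convex objectives, randomization, and unlimited computation between stages. Theorem \ref{hard} gives their counterparts for polynomial time algorithms and explicit semidefinite constraints.

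The last row of the table is not an extrapolation of the third. Since $\Theta_\infty(s)\sim1/(es)$, the third row would suggest $1/(2e\log T)$ at rank one. The true value is $e$ times larger, and proving this requires a different family of constraints.

\subsection{Related works}

The closest work is \cite{BPS}, where the scale $\delta^2/\sigma_r(\Xb)$ is already implicit in the upper bounds. Subproblems of the form \eqref{bps} also occur in \cite{GS,MPS}, and error bounds for the rank constraint on particular sets $\Omega$ are given in \cite{BP}. Recent sharp analyses of low-rank recovery, such as \cite{MZ,KMS}, do not address a general hard constraint. We know of no earlier lower bound on the approximate rank attainable with $T$ stages.

Hardness results for matrix completion \cite{HMRW,CH} concern gaps in the rank. Barak, Kothari and Steurer \cite{BKS} find a nearly rank one element of a subspace that contains a rank one matrix, with relative Frobenius error $\varepsilon$, in time $\exp(\widetilde O(\sqrt n/\varepsilon^2))$. These works study different problems and do not identify the thresholds above.

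Several of our tools are borrowed. The principle that relative entropy pays for a reduction of covariance comes from \cite{BKS} and from Eldan's stochastic localization \cite{Eldan}. Our walk differs in that it maintains no distribution or pseudo-distribution, and its restarts are in the spirit of \cite{Sch}. For large rank we use reverse water-filling \cite{CT}. The lower bounds hide a random point, as in \cite{BGK}, near a zonoid trimmed region \cite{KM}. The rank one bound adapts the conformal balancing argument of Weinstock and Hersch \cite{Wei,Her}; see also \cite{DE}. The NP-hardness reduction follows the approach of Bellare and Rogaway \cite{BR}.

\subsection{Notation}

We assume $n_1\le n_2$ and put $N=n_1+n_2$. The Schatten $p$-norm is $\|\cdot\|_p$, with special cases $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|$. A best rank $r$ approximation of $X$ is denoted by $[X]_r$. For a symmetric $N\times N$ matrix $Y$, let $\mathcal B(Y)$ be its upper right $n_1\times n_2$ block. Relative entropy is $\KL$, and logarithms are natural. We write
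\[
 \alpha:=1-1/p,\qquad \omega:=\delta/\sigma_r(\Xb).
\]
Let $\vartheta_+(k)$ and $\vartheta_-(k)$ be the supremum and infimum of $\|\A X\|^2/\|X\|_F^2$ over $0<\rank X\le k$, and abbreviate $\vartheta_\pm:=\vartheta_\pm(2r)$.

\section{A two-stage bound for the approximate rank}

The upper bounds use the following condition on $\A$ and $r$.

\begin{assumption}\label{ass}
We have $\vartheta_->0$, and there is a constant $C_0$ such that, for all $\Xb,\Omega,b,\delta$ as above, every minimizer $X^1$ of $\|\cdot\|_*$ over $\F$ satisfies $\|X^1-\Xb\|_F\le C_0\delta$.
\end{assumption}

This holds for every injective $\A$. By \cite[Proposition 4.1 and Remark 4.1(b)]{BPS}, it also holds if $\vartheta_+(s)/\vartheta_-(2r+2s)<1+4s/r$ for some integer $1\le s\le(n_1-2r)/2$.

In Sections 2 and 3, the constants in $O(\cdot)$ and the meaning of ``$\omega$ is small'' depend only on $C_0$ and $\vartheta_\pm$. For small $\omega$, exactly $r$ singular values of $X^1$ exceed $C_0\delta$, so we regard $r$ as known.

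We first bound the outcome of one subproblem. The calculation is related to the convex envelope in \cite{LO}.

\begin{lemma}\label{onestep}
Let $M$ have rank $r$ and compact SVD $U\Sigma V^\top$, and let $W=UV^\top$ be its polar factor. Every minimizer $X$ of $\|\cdot\|_*-\langle W,\cdot\rangle$ over $\F$ satisfies
\[
 \tau_1(X)\le\frac{\|M-\Xb\|_F^2}{2\sigma_r(M)}.
\]
\end{lemma}
\begin{proof}
Von Neumann's trace inequality and the optimality of $X$ give
\[
 \tau_1(X)\le\|X\|_*-\langle W,X\rangle\le\|\Xb\|_*-\langle W,\Xb\rangle .
\]
Put $\sigma=\sigma_r(M)$. The first $r$ singular values of $M-\sigma W$ are $\sigma_i(M)-\sigma$. The trace inequality therefore gives
\begin{align*}
 \|M-\Xb\|_F^2-2\sigma\big(\|\Xb\|_*-\langle W,\Xb\rangle\big)
 &=\|M\|_F^2+\|\Xb\|_F^2-2\langle M-\sigma W,\Xb\rangle-2\sigma\|\Xb\|_*\\
 &\ge\textstyle\sum_{i\le r}(\sigma_i(M)-\sigma_i(\Xb))^2\ge0.\qedhere
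\end{align*}
\end{proof}

\begin{lemma}\label{factor}
Let $M=U\Sigma V^\top$ be as above, with $\|M-\Xb\|_F\le\varepsilon<\sigma:=\sigma_r(M)$, and put $F=\binom{U\Sigma^{1/2}}{V\Sigma^{1/2}}$. There is $\Db\in\R^{N\times r}$ such that
\[
 \Xb=\mathcal B\big((F+\Db)(F+\Db)^\top\big),\qquad
 \|\Db\|_F^2\le\frac{\sigma\varepsilon^2}{(\sigma-\varepsilon)^2}.
\]
\end{lemma}
\begin{proof}
Work in singular bases of $M$, and split $\Xb$ into blocks $X_{ij}$ with $X_{11}$ of size $r\times r$. Since $\|\Sigma^{-1/2}X_{11}\Sigma^{-1/2}-I\|\le\varepsilon/\sigma$, the block $X_{11}$ is invertible and $\|\Sigma^{1/2}X_{11}^{-1}\|\le\sqrt\sigma/(\sigma-\varepsilon)$. As $\Xb$ has rank $r$,
\[
 \Xb=\begin{pmatrix}X_{11}\Sigma^{-1/2}\\X_{21}\Sigma^{-1/2}\end{pmatrix}
 \begin{pmatrix}\Sigma^{1/2}&\Sigma^{1/2}X_{11}^{-1}X_{12}\end{pmatrix}.
\]
Let $F+\Db$ consist of the first factor and the transpose of the second. Then
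\[
 \|\Db\|_F^2\le\frac{\|X_{11}-\Sigma\|_F^2+\|X_{21}\|_F^2}{\sigma}
 +\frac{\sigma\|X_{12}\|_F^2}{(\sigma-\varepsilon)^2},
\]
which implies the bound.
\end{proof}

To obtain a good $M$ we take one Gauss--Newton step that ignores $\Omega$. Let $Z=[X^1]_r$, and let $\mathcal T$ be the tangent space at $Z$ to the rank $r$ matrices. In singular bases of $Z$, it consists of the matrices whose lower right $(n_1-r)\times(n_2-r)$ block vanishes. Define
\begin{equation}\label{anchor}
 Z':=\mathop{\arg\min}_{X\in\mathcal T}\|\A X-b\|,\qquad M:=[Z']_r .
\end{equation}

\begin{theorem}\label{two}
Suppose that Assumption \ref{ass} holds and $\omega$ is small. Then
\begin{equation}\label{Merr}
 \|M-\Xb\|_F\le(1+O(\omega))\,\delta/\sqrt{\vartheta_-}.
\end{equation}
If $W^1$ in \eqref{bps} is the polar factor of $M$, then $\tau_1(X^2)\le(1+O(\omega))\,\theta/\vartheta_-$.
\end{theorem}
\begin{proof}
We have $\|Z-\Xb\|_F\le2C_0\delta$. Apply Lemma \ref{factor} with $Z$ in place of $M$, and put $E=\mathcal B(\Db\,\Db^\top)$. Then $\Xb-E\in\mathcal T$, $\rank E\le r$ and $\|E\|_F=O(\omega\delta)$.

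The vector $\A(Z'-\Xb+E)$ is the orthogonal projection of $\xi+\A E$ onto $\A\mathcal T$. Matrices in $\mathcal T$ have rank at most $2r$, so
\[
 \|Z'-\Xb\|_F\le\frac{\delta+\sqrt{\vartheta_+}\|E\|_F}{\sqrt{\vartheta_-}}+\|E\|_F
 =(1+O(\omega))\frac{\delta}{\sqrt{\vartheta_-}}.
\]
In particular $\|Z'-Z\|_F=O(\delta)$. Replacing the zero block of $Z'$ by $Z'_{21}(Z'_{11})^{-1}Z'_{12}$ gives a matrix of rank $r$ at distance $O(\omega\delta)$ from $Z'$. Hence $\|M-Z'\|_F=O(\omega\delta)$, which proves \eqref{Merr}. Finally, $\sigma_r(M)=(1+O(\omega))\sigma_r(\Xb)$, and Lemma \ref{onestep} applies.
\end{proof}

A small approximate rank also keeps the error small. Since $\|\A(X-[X]_r)\|\le\sqrt{\vartheta_+}\,\tau_1(X)$, every $X\in\F$ satisfies
\begin{equation}\label{err}
 \|[X]_r-\Xb\|_F\le\big(2\delta+\sqrt{\vartheta_+}\,\tau_1(X)\big)/\sqrt{\vartheta_-}.
\end{equation}
The factor $2$ here, which is absent from \eqref{Merr}, costs the original algorithm a factor $4$.

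\begin{proposition}\label{four}
Consider \cite[Algorithm 3.1]{BPS} with $\phi(t)=t$. This is \eqref{bps} with $W^j=\sum u_iv_i^\top$, summed over the singular pairs of $X^j$ with $\sigma_i(X^j)\ge1/\rho_j$. Suppose that $\rho_j\sigma_r(\Xb)\in[3/2,3]$ for all $j$. Under Assumption \ref{ass} and for small $\omega$,
\[
 \tau_1(X^j)\le(4+O(\omega))\,\theta/\vartheta_-\qquad(j\ge3).
\]
The constant $4$ cannot be lowered for any $j$.
\end{proposition}
\begin{proof}
Let $C_1=\max\{C_0,3/\sqrt{\vartheta_-}\}$, and suppose that $\|X^j-\Xb\|_F\le C_1\delta$, as is true for $j=1$. Then $W^j$ is the polar factor of $[X^j]_r$, which is within $2C_1\delta$ of $\Xb$. Lemma \ref{onestep} gives $\tau_1(X^{j+1})=O(\omega\delta)$. By \eqref{err}, both $X^{j+1}$ and $[X^{j+1}]_r$ are within $(2+O(\omega))\delta/\sqrt{\vartheta_-}$ of $\Xb$. This closes the induction, and a second use of Lemma \ref{onestep} gives the bound.

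For sharpness let $\A$ be the identity, and let $\Xb=uu^\top$ with $u=(\cos t,\sin t)^\top$. Let $\Omega$ be the segment from $\Xb$ to $X'=(1-t^3)\operatorname{Diag}(\cos^2t,\sin^2t)$, let $b$ be its midpoint, and let $\delta$ be half its length. On $\Omega$ the nuclear norm equals the trace, so $X^1=X'$. The next objective is the $(2,2)$ entry, whose unique minimizer is again $X'$. Thus $X^j=X'$ for all $j$. As $t\downarrow0$, we have $\tau_1(X')\sim t^2$ and $\theta\sim t^2/4$.
\end{proof}

\section{A randomized multi-stage convex relaxation approach}

In this section we are given $F\in\R^{N\times r}$ and $v>0$ such that
\begin{equation}\label{input}
 \Xb=\mathcal B\big((F+\Db)(F+\Db)^\top\big)\quad\text{for some unknown $\Db$ with }\|\Db\|_F^2\le v.
\end{equation}
Under Assumption \ref{ass} and for small $\omega$, one stage provides such a pair. Indeed, by Lemma \ref{factor} and \eqref{Merr} we may take $F$ from the matrix $M$ in \eqref{anchor} and, for a suitable $C_2=O(1)$,
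\begin{equation}\label{vchoice}
 v=\Big(1+\frac{C_2\delta}{\sigma_r(M)}\Big)\frac{\delta^2}{\vartheta_-\sigma_r(M)}=(2+O(\omega))\frac{\theta}{\vartheta_-}.
\end{equation}

For $\beta\ge0$ define the compact convex set
\[
 \mathcal K:=\{(D,Y,\Lambda):\ Y\succeq DD^\top,\ \tr Y\le v,\ \Lambda\succeq0,\ \|\Lambda\|_p\le\beta\}.
\]
For $z=(D,Y,\Lambda)$ and a center $C\in\R^{N\times r}$, define the affine functions of $z$
\[
 \mathcal X(z):=\mathcal B(FF^\top+FD^\top+DF^\top+Y),\qquad
 S_C(z):=Y-DC^\top-CD^\top+CC^\top-\Lambda .
\]

\begin{algorithm}[A randomized multi-stage convex relaxation]\label{alg}\
\begin{description}
\item[(S.0)] Choose $K\ge1$, $\gamma\in(0,1/2]$, $\beta\ge0$ and an integer $1\le k\le r$. Let the columns of $Q\in\R^{r\times k}$ be an orthonormal basis for the span of $k$ independent uniform unit vectors in $\R^r$. Set $\eta:=v/K$ and $C:=0$.
\item[(S.1)] Compute a saddle point $(z,\Pi)$ of the convex problem
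\begin{equation}\label{saddle}
 \min_{z\in\mathcal K,\ \mathcal X(z)\in\F}\ \ \max_{\Pi\succeq0,\ \tr\Pi=1}\ \langle\Pi,S_C(z)\rangle .
\end{equation}
If its value is at most $\eta$, return $\mathcal X(z)$ and stop.
\item[(S.2)] Draw $G\in\R^{N\times k}$ with independent standard normal entries, and set
\[
 C\leftarrow C+\sqrt{\gamma\eta/k}\;\Pi^{1/2}GQ^\top .
\]
\item[(S.3)] If (S.2) has been executed $J:=\lceil2K/\gamma^2\rceil$ times, report failure. Otherwise go to (S.1).
\end{description}
\end{algorithm}

\begin{lemma}\label{out}
Any matrix $X$ returned by Algorithm \ref{alg} lies in $\F$ and satisfies
\[
 \tau_1(X)\le v/2,\qquad \tau_p(X)\le(\beta+vK^{-\alpha})/2 .
\]
\end{lemma}
\begin{proof}
Put $\Gamma=Y-DD^\top\succeq0$. The matrix $X-\mathcal B(\Gamma)=\mathcal B((F+D)(F+D)^\top)$ has rank at most $r$. Hence
\[
 \sigma_{r+i}(X)\le\sigma_i(\mathcal B(\Gamma))\le\lambda_i(\Gamma)/2 .
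\]
The second inequality is from \cite{Tao}. It holds because, with $P=\operatorname{Diag}(I_{n_1},-I_{n_2})$, the matrix $\Gamma-P\Gamma P\preceq\Gamma$ has leading eigenvalues $2\sigma_i(\mathcal B(\Gamma))$. As $\tr\Gamma\le v$, the first bound follows.

The stopping rule says that $\Gamma+(D-C)(D-C)^\top\preceq\Lambda+\eta I$. So $\lambda_i(\Gamma)\le\lambda_i(\Lambda)+\min\{\eta,\lambda_i(\Gamma)\}$. The vector of these minima has $p$-norm at most $v^{1/p}\eta^\alpha=vK^{-\alpha}$.
\end{proof}

The walk has no drift toward $\Db$. The next result shows that such a drift can be added at a small cost in relative entropy, independently of the dimension.

\begin{proposition}\label{walk}
Condition on a matrix $Q$ for which $\overline\Lambda:=\Db(I-QQ^\top)\Db^\top$ satisfies $\|\overline\Lambda\|_p\le\beta$. Then Algorithm \ref{alg} returns a matrix with probability at least
\[
 \frac14\exp\Big(-\frac{kK}{2(1-\gamma)^2}\Big).
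\]
\end{proposition}
\begin{proof}
The point $\overline z=(\Db,\Db\,\Db^\top,\overline\Lambda)$ is feasible for \eqref{saddle}. Put $E=(\Db-C)Q$. Since $C=CQQ^\top$ throughout, we have $S_C(\overline z)=EE^\top$. Whenever (S.2) is reached, therefore,
\[
 q:=\|\Pi^{1/2}E\|_F^2>\eta .
\]
Let $\mathbb P$ be the law of the run. Let $\mathbb Q$ be its law when each $G$ is instead drawn as $G'+q^{-1}\sqrt{\gamma\eta k}\,\Pi^{1/2}E$, with $G'$ standard normal. Under $\mathbb Q$ the update is
\[
 E^+=E-\frac{\gamma\eta}{q}\Pi E-\sqrt{\gamma\eta/k}\;\Pi^{1/2}G' .
\]
Using $\tr\Pi=1$ and $\|\Pi E\|_F^2\le q$, we obtain, conditionally on the past,
\[
 \E_{\mathbb Q}\|E^+\|_F^2\le\|E\|_F^2-2\gamma\eta+\frac{\gamma^2\eta^2}{q}+\gamma\eta
 \le\|E\|_F^2-\gamma(1-\gamma)\eta .
\]
Let $J'\le J$ be the number of executions of (S.2). Initially $\|E\|_F^2\le v=K\eta$, so summing gives $\E_{\mathbb Q}J'\le K/(\gamma(1-\gamma))$. Failure means $J'=J$. By Markov's inequality, the event $\mathcal S$ of success has $\mathbb Q(\mathcal S)\ge1-\gamma$.

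Each shift of $G$ has squared norm $\gamma\eta k/q\le\gamma k$. The chain rule for relative entropy gives
\[
 \KL(\mathbb Q\|\mathbb P)\le\frac{\gamma k}{2}\,\E_{\mathbb Q}J'\le\frac{kK}{2(1-\gamma)} .
\]
By data processing, $\KL(\mathbb Q\|\mathbb P)\ge\mathbb Q(\mathcal S)\log(1/\mathbb P(\mathcal S))-\log2$. The result follows.
\end{proof}

We use two choices of the parameters. The first is $k=r$ and $\beta=0$, for which $\overline\Lambda=0$. Independent restarts and Lemma \ref{out} then give the following theorem.

\begin{theorem}\label{fixed}
Suppose that \eqref{input} holds, and let $K\ge1$ and $\gamma\in(0,1/2]$. After at most
\[
 \Big\lceil\frac{2K}{\gamma^2}\Big\rceil\,\Big\lceil4\exp\Big(\frac{rK}{2(1-\gamma)^2}\Big)\Big\rceil
\]
subproblems \eqref{saddle} one obtains, with probability at least $1-1/e$, a matrix $X\in\F$ with $\tau_p(X)\le vK^{-\alpha}/2$ for all $p\in[1,\infty]$.
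\end{theorem}

For large $r$ it is better to confine the walk to a random subspace of small dimension.

\begin{theorem}\label{large}
Suppose that \eqref{input} holds, $s>0$ and $r>36k^3$. Take $K=k$, $\gamma=1/2$ and $\beta=v(\Theta_p(s)+2k^{-\alpha})$. With probability at least $\frac18r^{-k}e^{-sr/2-2k^2}$, one run of Algorithm \ref{alg} returns $X\in\F$ with
\[
 \tau_p(X)\le\frac v2\big(\Theta_p(s)+3k^{-\alpha}\big).
\]
\end{theorem}
\begin{proof}
Apply Lemma \ref{subspace} of Appendix A to $\Db/\sqrt v$. It shows that the condition of Proposition \ref{walk} holds with probability at least $\frac12r^{-k}e^{-sr/2}$. Now use that proposition and Lemma \ref{out}.
\end{proof}

\begin{remark}
Condition \eqref{input} holds with $F=0$ and $v=2$ whenever $\|\Xb\|_*\le1$. So, with no assumption on $\A$ or $\delta$, Theorem \ref{fixed} finds a point with $\sigma_{r+1}\le1/K$ in any closed convex set of density matrices that contains one of rank $r$. It uses $e^{O(rK)}$ convex programs, whatever the dimension.
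\end{remark}

\section{Theoretical limits of multi-stage convex relaxation}

We now show that these bounds are optimal. The proofs are given in Appendix C.

\subsection{The optimal approximate rank after $T$ stages}

In one \emph{stage}, a method chooses any convex function $f:\R^{n_1\times n_2}\to\R$. A solver returns a minimizer $X$ of $f$ over $\F$, together with a multiplier
\begin{equation}\label{mult}
 H\in\partial f(X)\quad\text{such that}\quad\langle H,X'-X\rangle\ge0\ \text{ for all }X'\in\F .
\end{equation}
A \emph{$T$-stage method} knows $\A,b,\delta,r$ and accesses $\Omega$ through at most $T$ adaptively chosen stages. It may use randomness and unlimited computation, and it may output any matrix. All selections are assumed measurable.

Fix $\A$ and $r$. Call $\kappa$ \emph{attainable} if there are a $T$-stage method and $\omega_0>0$ with the following property. On every instance with $\omega\le\omega_0$, and with every solver, the output satisfies $X\in\F$ and $\tau_p(X)\le\kappa\theta$ with probability at least $1/2$. Let $\kappa_p(T)$ be the infimum of the attainable values.

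\begin{remark}\label{onestage}
Each problem \eqref{bps} is one stage, and Step (S.1) also needs only one. To see this, let $\mathcal G=\{\mathcal X(z):z\in\mathcal K,\ S_C(z)\preceq\eta I\}$ and take $f=\operatorname{dist}(\cdot,\mathcal G)$. If the minimum is zero, the algorithm stops.

Otherwise \eqref{mult} gives a set $\{X':\langle H,X'-X\rangle\ge0\}$ that contains $\F$ and misses $\mathcal G$. Problem \eqref{saddle} with this set in place of $\F$ does not involve $\Omega$ and has value greater than $\eta$. Its solution satisfies $\langle\Pi,S_C(\overline z)\rangle>\eta$, which is all that Proposition \ref{walk} uses. If $\mathcal G$ is empty, replace $\F$ by the whole space.
\end{remark}

\begin{theorem}\label{main}
Suppose that Assumption \ref{ass} holds, and let $T\ge2$ and $p\in[1,\infty]$.
\begin{itemize}
\item[(a)] If $r(n_1-r)\ge2$, then
\[
 \frac1{\vartheta_+}(3T+3)^{-2/(r(n_1-r)-1)}\le\kappa_1(T)\le\frac1{\vartheta_-}.
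\]
\item[(b)] If $n_1-r\ge6\max\{1,(\log T)/r\}$, then
\[
 \frac1{45\,\vartheta_+}\min\Big\{1,\frac r{\log T}\Big\}^{\alpha}\le\kappa_p(T)\le\frac1{\vartheta_-}\min\Big\{1,\frac{6r}{\log T}\Big\}^{\alpha}.
\]
\item[(c)] If $p$ is fixed, $r\to\infty$, $n_1-r\to\infty$ and $2(\log T)/r\to s\in[0,\infty)$, then
\[
 \frac{\Theta_p(s)-o(1)}{\vartheta_+}\le\kappa_p(T)\le\frac{\Theta_p(s)+o(1)}{\vartheta_-}.
\]
\item[(d)] If $r$ is fixed, $T\to\infty$ and $n_1/\log T\to\infty$, then
\[
 \frac{\max\{1,r/e\}-o(1)}{2\vartheta_+\log T}\le\kappa_\infty(T)\le\frac{r+o(1)}{2\vartheta_-\log T}.
\]
\end{itemize}
\end{theorem}

The lower bounds hold for each individual operator $\A$. They rest on the following reduction. For a probability measure $\nu$ on $\R^{d\times r}$, put
\[
 \Gamma(\nu):=\E_\nu\big[(B-\E_\nu B)(B-\E_\nu B)^\top\big].
\]

\begin{proposition}\label{adv}
Let $d\le n_1-r$, and let $\mu$ be a probability measure on $\{B\in\R^{d\times r}:\|B\|_F=1\}$. Then
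\[
 \vartheta_+\kappa_p(T)\ge\inf\big\{\|\Gamma(\nu)\|_p:\ \KL(\nu\|\mu)\le\log(3T+3)\big\}.
\]
\end{proposition}

The uniform measure gives (a), (b) and (c). The sharp constant at rank one comes from the curve $\zeta\mapsto(\zeta^j/\sqrt j)_{j\le\ell}$, $|\zeta|=1$. Because of conformal invariance, concentrating a measure on this curve hardly reduces its largest variance until the concentration reaches a scale near $1/\ell$.

\subsection{Polynomial time algorithms}

An algorithm might also read a description of $\Omega$. Fix $\omega_0>0$. Call an instance \emph{explicit} if $n_1=n_2=n$, $\A$ is the identity, $\omega\le\omega_0$, $b$ and $\delta$ are rational, and $\Omega$ is cut out of the positive semidefinite cone by given rational linear equations and inequalities. Sets of this form are used in \cite[Section 5.2]{BPS}.

The randomized Gap-ETH \cite{Din,MR} asserts that, for some $c,\varepsilon>0$, no randomized algorithm with running time $O(2^{cq})$ distinguishes satisfiable 3-CNF formulas with $q$ clauses from those in which at most $(1-\varepsilon)q$ clauses can be satisfied.

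\begin{theorem}\label{hard}
Consider explicit instances, and let $\varepsilon\in(0,1)$.
\begin{itemize}
\item[(a)] Unless ${\rm P}={\rm NP}$, no polynomial time algorithm always finds $X\in\F$ with $\tau_1(X)\le(1-\varepsilon)\theta$, even for $r=1$. If $r$ is part of the input, the same holds for $\tau_\infty$, and hence for every $\tau_p$.
\item[(b)] Fix $r$ and $p>1$. Under the randomized Gap-ETH, no randomized polynomial time algorithm finds, with probability at least $1/2$, a matrix $X\in\F$ with $\tau_p(X)\le o((\log n)^{-\alpha})\,\theta$.
\end{itemize}
\end{theorem}

Part (a) matches Theorem \ref{two}. Part (b) matches Theorem \ref{fixed} with polynomially many subproblems.

\section{Conclusions}

Under a general convex constraint, the best nuclear norm distance to rank $r$ that can be guaranteed efficiently is $\delta^2/(2\sigma_r(\Xb))$ for isometric measurements and small noise. Two stages attain it. Further stages reduce the other Schatten distances by a power of $\log T$, and a restarted random walk does so at the optimal rate.

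These are worst-case statements about $\Omega$, so they are consistent with the exact ranks observed in \cite{BPS}. Our upper bounds count exactly solved convex programs. For fixed $r\ge2$ the spectral constant is determined only within a factor $e$, and for fixed $r$ and $1<p<\infty$ we have determined only the order.

\section*{Appendix A}

Here we estimate how much of a matrix a random subspace can capture.

\begin{alemma}\label{subspace}
Let $D\in\R^{N\times r}$ with $\|D\|_F\le1$, let $s>0$ and $r>36k^3$, and let $Q$ be as in (S.0). With probability at least $\frac12r^{-k}e^{-sr/2}$,
\[
 \|D(I-QQ^\top)D^\top\|_p\le\Theta_p(s)+2k^{-\alpha}.
\]
\end{alemma}
\begin{proof}
We may assume $D\ne0$. Write its SVD as $\sum_{i\le r}\sqrt{\lambda_i}\,u_iw_i^\top$ with $\lambda_1\ge\cdots\ge\lambda_r$. Choose $\lambda_*>0$ such that $\sum_{\lambda_i>\lambda_*}\log(\lambda_i/\lambda_*)=s$, and let $d_0$ be the number of terms in this sum. Put $x_i=\min\{\lambda_i,\lambda_*\}$ and $x_{r+1}=0$.

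\smallskip\noindent{\bf Step 1:} $\|x\|_p\le\Theta_p(s)$.
The numbers $c_d=x_d-x_{d+1}\ge0$ vanish for $d<d_0$, and they satisfy $\sum c_d=\lambda_*$ and $\sum dc_d=\sum x_i$. The function $d\mapsto d(e^{s/d}-1)$ is decreasing. Also $d_0\lambda_*e^{s/d_0}\le\sum_{i\le d_0}\lambda_i$ by the arithmetic--geometric mean inequality. Hence
\[
 \sum_dc_d\,d\,e^{s/d}\le\sum_ix_i+\lambda_*d_0(e^{s/d_0}-1)\le\sum_i\lambda_i\le1 .
\]
The triangle inequality gives $\|x\|_p\le\sum_dc_dd^{1/p}\le\Theta_p(s)\sum_dc_d\,d\,e^{s/d}\le\Theta_p(s)$.

\smallskip\noindent{\bf Step 2:} a favorable event.
Let $g_1,\ldots,g_k$ be the unit vectors in (S.0), and put $t_i=\langle g_i,w_i\rangle$. The density of $t_i$ on $[-1,1]$ is $a_r(1-t^2)^{(r-3)/2}$, where $a_r\ge1/2$. For $0<y\le1$, therefore,
\[
 \mathbb P(1-t_i^2\le y)\ge\int_{\sqrt{1-y}}^1t(1-t^2)^{(r-3)/2}\,dt\ge y^{r/2}/r .
\]
So the event that $\lambda_i(1-t_i^2)\le x_i$ for all $i\le k$ has probability at least $r^{-k}e^{-sr/2}$. Condition on values $t_1,\ldots,t_k$ in this event. Then $g_i=t_iw_i+\sqrt{1-t_i^2}\,f_i$, where the $f_i$ are independent and uniform on the unit spheres of $w_i^\perp$.

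\smallskip\noindent{\bf Step 3:} the residual.
For $i>k$ set $t_i=0$ and $g_i=f_i=0$. Put
\[
 z_i=w_i-t_ig_i=(1-t_i^2)w_i-t_i\sqrt{1-t_i^2}\,f_i,\qquad Z=\sum_i\sqrt{\lambda_i}\,u_iz_i^\top .
\]
Since $Z(I-QQ^\top)=D(I-QQ^\top)$, we have $D(I-QQ^\top)D^\top\preceq ZZ^\top$. In the basis $(u_i)$, the entries of $ZZ^\top$ are $\sqrt{\lambda_i\lambda_j}\langle z_i,z_j\rangle$.

The diagonal entries are $\lambda_i(1-t_i^2)$. As $\lambda_i\le1/k$ for $i>k$, they have $p$-norm at most $\|x\|_p+k^{-\alpha}$. The off-diagonal part $O$ is supported on the first $k$ rows and columns, so $\rank O\le2k$. For $i\ne j$,
\[
 |\langle z_i,z_j\rangle|\le|\langle f_i,w_j\rangle|+|\langle w_i,f_j\rangle|+|\langle f_i,f_j\rangle|,
\]
and each term has second moment at most $1/(r-1)$. Thus $\E\|O\|_F^2\le9/(r-1)$. With conditional probability at least $1/2$ we get $\|O\|_p\le\sqrt{2k}\|O\|_F\le6\sqrt{k/(r-1)}\le1/k\le k^{-\alpha}$.
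\end{proof}

\section*{Appendix B}

The two lemmas below bound the relative entropy needed to reduce a covariance. Both use Gibbs' inequality: $\KL(\nu\|\mu)\ge\E_\nu\log P$ for every probability density $P$ with respect to $\mu$.

\begin{alemma}\label{sphere}
Let $\mu$ be uniform on the unit sphere of $\R^q$, where $q\ge2$. If $\KL(\nu\|\mu)\le R$, then $1-\|\E_\nu x\|^2\ge e^{-2R/(q-1)}$.
\end{alemma}
\begin{proof}
Put $z=\E_\nu x$ and $a=\|z\|$. Since $\nu$ is absolutely continuous, $a<1$. The function
\[
 P(x)=\Big(\frac{\sqrt{1-a^2}}{1-\langle z,x\rangle}\Big)^{q-1}
\]
is a probability density with respect to $\mu$. Indeed, the substitution $t'=(t-a)/(1-at)$ maps $[-1,1]$ onto itself, and
\[
 (1-t'^2)^{(q-3)/2}dt'=\Big(\frac{\sqrt{1-a^2}}{1-at}\Big)^{q-1}(1-t^2)^{(q-3)/2}dt .
\]
Jensen's inequality now gives $R\ge\E_\nu\log P\ge-\frac{q-1}2\log(1-a^2)$.
\end{proof}

For an integer $\ell\ge3$ and a complex number $\zeta$ with $|\zeta|=1$, define
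\[
 \varphi(\zeta):=\big(\zeta^j/\sqrt j\,\big)_{j=1}^{\ell}\in\mathbb C^\ell=\R^{2\ell},\qquad
 h_\ell:=\sum_{j\le\ell}\frac1j,\qquad
 c_\ell:=\log\frac{\ell}{8\log\ell}-\sqrt{6h_\ell}-\sqrt3 .
\]
Then $\|\varphi(\zeta)\|^2=h_\ell$, and $c_\ell/h_\ell\to1$ as $\ell\to\infty$.

\begin{alemma}\label{circle}
Let $\mu_0$ be uniform on the unit circle, and let $\nu$ be a probability measure on the circle. If the real covariance matrix of $\varphi$ under $\nu$ has spectral norm $\lambda<\frac12(1-2/\ell)^2$, then $\KL(\nu\|\mu_0)\ge c_\ell$.
\end{alemma}
\begin{proof}
For a polynomial $f=\sum_{j=0}^\ell f_j\zeta^j$, the real and imaginary parts of $f$ are affine functions of $\varphi$ whose gradients have squared norm $\sum j|f_j|^2$. Hence
\begin{equation}\label{var}
 \max\{\operatorname{Var}_\nu(\re f),\ \operatorname{Var}_\nu(\operatorname{Im}f)\}\le\lambda\sum_jj|f_j|^2 .
\end{equation}
Put $a=1-(\log\ell)/\ell$, so that $a^\ell\le1/\ell$.

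\smallskip\noindent{\bf Step 1:} no M\"obius map with $|z|\le a$ balances $\nu$.
For $|z|\le a$ let
\[
 m_z(\zeta)=\frac{\zeta-z}{1-\bar z\zeta}=-z+(1-|z|^2)\sum_{j\ge1}\bar z^{\,j-1}\zeta^j .
\]
Its coefficients satisfy $\sum_jj(1-|z|^2)^2|z|^{2j-2}=1$. The terms with $j>\ell$ sum to at most $(1+|z|)|z|^\ell\le2/\ell$ in modulus. Since $|m_z|=1$ on the circle, \eqref{var} gives
\[
 \big(1-|\E_\nu m_z|^2\big)^{1/2}=\big(\E_\nu|m_z-\E_\nu m_z|^2\big)^{1/2}\le\sqrt{2\lambda}+2/\ell<1 .
\]
Thus $\E_\nu m_z\ne0$.

\smallskip\noindent{\bf Step 2:} one third of the mass is concentrated.
Let $P_z(\zeta)=(1-|z|^2)/|1-\bar z\zeta|^2$ be the Poisson kernel, which is a probability density with respect to $\mu_0$. Differentiation gives
\[
 \partial_{\bar z}\log P_z=\frac{m_z}{1-|z|^2}.
\]
By Step 1, the function $z\mapsto\E_\nu\log P_z$ has no critical point in the disc $|z|\le a$. So its maximum over this disc is attained on the boundary. Rotating $\nu$ changes neither $\lambda$ nor $\KL(\nu\|\mu_0)$, and we may assume that the maximum is at $z=a$.

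The radial derivative there is nonnegative, which means $\E_\nu\re m_a\ge0$. As $\re m_a\le1$, the event $\{\re m_a\ge-1/2\}$ has probability at least $1/3$. On this event
\begin{equation}\label{peak}
 P_a=\frac{|1+am_a|^2}{1-a^2}\ge\frac1{4(1-a^2)}\ge\frac{\ell}{8\log\ell}.
\end{equation}

\smallskip\noindent{\bf Step 3:} the mean of $\log P_a$ is large.
We have
\[
 \log P_a=\log(1-a^2)+2\re\sum_{j\ge1}a^j\zeta^j/j .
\]
The terms with $j>\ell$ contribute at most $2a^\ell/(\ell(1-a))\le1$ in modulus. By \eqref{var}, the standard deviation of $\log P_a$ is at most $\sqrt{2h_\ell}+1$. By Chebyshev's inequality, a level reached with probability at least $1/3$ lies at most $\sqrt3$ standard deviations above the mean. So \eqref{peak} gives $\KL(\nu\|\mu_0)\ge\E_\nu\log P_a\ge c_\ell$.
\end{proof}

\section*{Appendix C}

We now prove the results of Section 4. Let $0<t\le1$, $d\le n_1-r$, $B\in\R^{d\times r}$, and $Z\succeq BB^\top$ with $\tr Z=1$. Define, padding with zeros to size $n_1\times n_2$,
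\[
 X_t(B,Z):=\begin{pmatrix}I_r&tB^\top\\tB&t^2Z\end{pmatrix},\qquad M_0:=\begin{pmatrix}I_r&0\\0&0\end{pmatrix}.
\]

\begin{alemma}\label{embed}
The matrix $X=X_t(B,Z)$ has rank $r$ if $Z=BB^\top$. In general,
\[
 \|X-M_0\|_F^2\le2t^2+t^4,\qquad\sigma_r(X)\ge1,\qquad\tau_p(X)\ge\frac{t^2\|Z-BB^\top\|_p}{(1+t)^2}.
\]
\end{alemma}
\begin{proof}
The first two inequalities hold because $\|B\|_F,\|Z\|_F\le1$ and $I_r$ is a submatrix of $X$. Apart from the padding,
\[
 X=L\operatorname{Diag}\big(I_r,\,t^2(Z-BB^\top)\big)L^\top,\qquad L=\begin{pmatrix}I&0\\tB&I\end{pmatrix}.
\]
Since $\|L^{-1}\|\le1+t$ and $t^2(Z-BB^\top)\preceq I$, we get $\sigma_{r+i}(X)\ge t^2\lambda_i(Z-BB^\top)/(1+t)^2$. The same factorization gives the rank statement.
\end{proof}

\noindent{\bf Proof of Proposition \ref{adv}:}
Let $R=\log(3T+3)$, and let $g$ be the infimum in the statement. Write $X_B=X_t(B,BB^\top)$, and define
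\[
 \Omega_0:=\operatorname{cl}\{\E_\nu X_B:\ d\nu/d\mu\le e^R\},\qquad\Omega_B:=\operatorname{conv}(\Omega_0\cup\{X_B\}),
\]
where $\nu$ ranges over probability measures. These sets are compact and convex. The density bound implies $\KL(\nu\|\mu)\le R$, so Lemma \ref{embed} gives $\tau_p\ge gt^2/(1+t)^2$ on $\Omega_0$. Moreover,
\begin{equation}\label{depth}
 \langle H,\cdot\rangle\ge c\ \text{ on }\Omega_0\quad\Longrightarrow\quad\mu\{B:\langle H,X_B\rangle<c\}<e^{-R}.
\end{equation}
Otherwise, conditioning $\mu$ on this event would produce a point of $\Omega_0$ that violates the inequality.

Take $b=\A M_0$ and $\delta^2=2\vartheta_+t^2(1+t)$, and consider the instance with $\Xb=X_B$ and $\Omega=\Omega_B$. Each $X_{B'}-M_0$ has rank at most $2r$, so $\|\A X_{B'}-b\|\le\delta$. By convexity, $\F=\Omega_B$. Also $\theta\le\vartheta_+t^2(1+t)$ and $\omega\le\delta$.

Suppose that some $\kappa<g/\vartheta_+$ is attainable. For small $t$ we have $\omega\le\omega_0$ and $\tau_p>\kappa\theta$ on $\Omega_0$. A successful output must then lie in $\Omega_B\setminus\Omega_0$.

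Fix a solver for $\Omega_0$. Let the solver for $\Omega_B$ give the same answer $(X,H)$ whenever $\langle H,X_B-X\rangle\ge0$; this answer is valid by \eqref{mult}. Fix the random choices of the method and run it with the solver for $\Omega_0$. This run and its output $X^*$ do not depend on $B$.

Now draw $B\sim\mu$. By \eqref{depth}, the run on $\Omega_B$ differs from this run with probability at most $Te^{-R}$. If $X^*\notin\Omega_0$, choose $H,c$ with $\langle H,X^*\rangle<c$ and $\langle H,\cdot\rangle\ge c$ on $\Omega_0$. Then $X^*\in\Omega_B$ forces $\langle H,X_B\rangle<c$, which has probability at most $e^{-R}$. The success probability, averaged over $B$, is therefore at most $(T+1)e^{-R}=1/3$. This is a contradiction.\hfill$\Box$

\medskip\noindent{\bf Proof of Theorem \ref{main}:}
\emph{Upper bounds.} Theorem \ref{two} gives $\kappa_p(T)\le1/\vartheta_-$ for all $p$. This proves (a), the case $\log T\le6r$ of (b), and the cases $p=1$ and $s=0$ of (c). For the other cases we spend one stage on \eqref{vchoice} and use Remark \ref{onestage}.

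For (b), apply Theorem \ref{fixed} with $\gamma=1/2$ and $K=(\log T)/(6r)\ge1$. The number of stages is at most $1+45Ke^{2rK}\le e^{6rK}=T$.

For (d), fix $\gamma$ and take $K=2(1-\gamma)^3(\log T)/r$. The number of stages is $O(T^{1-\gamma}\log T)$, which is at most $T$ for large $T$. Then let $\gamma\downarrow0$.

For (c), fix $k$ and $s'\in(0,s)$. Restarting the algorithm of Theorem \ref{large}, with $s'$ in place of $s$, succeeds with probability at least $1/2$ within $O_k(r^ke^{s'r/2})=o(T)$ stages. So $\limsup\vartheta_-\kappa_p(T)\le\Theta_p(s')+3k^{-\alpha}$. Let $k\to\infty$ and $s'\uparrow s$, noting that $\Theta_p(s')\le e^{s-s'}\Theta_p(s)$.

\smallskip\emph{Lower bounds.} Let $R=\log(3T+3)$, and apply Proposition \ref{adv} to the uniform measure. We have $\|\Gamma(\nu)\|_p\ge d^{-\alpha}\tr\Gamma(\nu)$ and $\tr\Gamma(\nu)=1-\|\E_\nu B\|_F^2$. Lemma \ref{sphere} yields
\begin{equation}\label{low}
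 \vartheta_+\kappa_p(T)\ge d^{-\alpha}e^{-2R/(dr-1)}\qquad(d\le n_1-r,\ dr\ge2).
\end{equation}
For (a), take $d=n_1-r$. For (b), take $d=\lceil(R+1)/r\rceil$. Since $R+1\le5\log T$, this $d$ is at most $6\max\{1,(\log T)/r\}$, and $6e^2<45$. For (c), pass to the limit with $d$ fixed and then take the supremum over $d$. The choice $d=\lceil2R/r\rceil$ gives the constant $r/e$ in (d).

It remains to obtain the constant $1$ in (d). Fix $\ell$ with $c_\ell>0$, and put $L=\lfloor R/c_\ell\rfloor+1$ and $d=2\ell L$. Eventually $d\le n_1-r$. Let $\mu$ be the law of the matrix whose first column is
\[
 (Lh_\ell)^{-1/2}\big(\varphi(\zeta_1),\ldots,\varphi(\zeta_L)\big)
\]
and whose other columns vanish, where the $\zeta_i$ are independent with law $\mu_0$.

Suppose that $\KL(\nu\|\mu)\le R$. The marginal laws $\nu_i$ of the $\zeta_i$ satisfy $\sum_i\KL(\nu_i\|\mu_0)\le R<Lc_\ell$. So one of them has relative entropy less than $c_\ell$. Applying Lemma \ref{circle} to the corresponding diagonal block of $\Gamma(\nu)$ gives
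\[
 \|\Gamma(\nu)\|\ge\frac{(1-2/\ell)^2}{2Lh_\ell}.
\]
By Proposition \ref{adv}, $\liminf2\vartheta_+\kappa_\infty(T)\log T\ge(1-2/\ell)^2c_\ell/h_\ell$. Let $\ell\to\infty$.\hfill$\Box$

\medskip\noindent{\bf Proof of Theorem \ref{hard}:}
A label cover instance consists of a bipartite graph with edge set $\mathcal E$ and, for each edge $e$, a map $\pi_e$ from left labels to right labels. A labeling satisfies $e$ if $\pi_e$ sends the label of its left end to the label of its right end. The value ${\rm val}$ is the largest fraction of edges that can be satisfied. For every $\varepsilon'>0$, it is NP-hard to distinguish ${\rm val}=1$ from ${\rm val}\le\varepsilon'$ with label sets of constant size \cite{ALM,Raz}.

Let $\mathcal P$ be the polytope of families $y=(y_e)_{e\in\mathcal E}$ of probability vectors on the left labels such that $y_e$ depends only on the left end of $e$, and the image distribution $\pi_ey_e$ depends only on the right end. If the vertices are labeled independently from these distributions, then $e$ is satisfied with probability $\|\pi_ey_e\|^2\ge\|y_e\|^2$. So $\|y\|^2\le|\mathcal E|\,{\rm val}$ on $\mathcal P$. If ${\rm val}=1$, a satisfying labeling gives a point with $\|y\|^2=|\mathcal E|$.

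Arrange $y/\sqrt{|\mathcal E|}$, padded with zeros, as a $d\times r$ matrix $B(y)$, with $d$ as small as possible. Let $t$ be a small positive rational multiple of $\sqrt{|\mathcal E|}$, and put
\[
 \Omega=\{X_t(B(y),Z):\ y\in\mathcal P,\ Z\succeq B(y)B(y)^\top,\ \tr Z=1\}.
\]
The condition $Z\succeq B(y)B(y)^\top$ says that the whole matrix is positive semidefinite, and the other conditions are rational and linear in its entries. Take $b=M_0$ and a rational $\delta$ with $2t^2+t^4\le\delta^2\le2t^2(1+t)$, so that $\F=\Omega$. For $X\in\Omega$, the matrix $\Gamma=Z-B(y)B(y)^\top$ satisfies
\begin{equation}\label{sound}
 \tr\Gamma\ge1-{\rm val}.
\end{equation}
If ${\rm val}=1$, then $\Omega$ contains a matrix of rank $r$, and the instance is explicit for small $t$. It has $\theta\le t^2(1+t)$, so Lemma \ref{embed} gives
\begin{equation}\label{compl}
 \tr\Gamma\le d^{\alpha}\|\Gamma\|_p\le(1+t)^3d^{\alpha}\,\tau_p(X)/\theta .
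\end{equation}
In both parts we run the supposed algorithm for its allotted time, check that its output lies in $\Omega$, and compute $\tr\Gamma$.

(a) Take $r=1$ if $p=1$. If $p=\infty$, take $r$ to be the length of $y$, so that $d=1$. In both cases $d^\alpha=1$. Choose $t$ so small that $(1+t)^3(1-\varepsilon)<1-\varepsilon/2$. If ${\rm val}=1$, the output has $\tr\Gamma<1-\varepsilon/2$ by \eqref{compl}. If ${\rm val}\le\varepsilon/2$, no such point exists by \eqref{sound}. Hence ${\rm P}={\rm NP}$.

(b) Given a 3-CNF formula with $q$ clauses, join each clause to its variables. Label clauses by their satisfying assignments and variables by truth values. A satisfiable formula gives ${\rm val}=1$. If at most $(1-\varepsilon)q$ clauses can be satisfied, then ${\rm val}\le1-\varepsilon/3$. Here $d\le21q$.

Fix $c'>0$ and pad the matrices to size $n=\lceil2^{c'q}\rceil$. In the satisfiable case, \eqref{compl} gives $\tr\Gamma=o(1)$ with probability at least $1/2$. In the other case, \eqref{sound} gives $\tr\Gamma\ge\varepsilon/3$ throughout $\Omega$. The two cases are thus distinguished in time $2^{O(c'q)}$. Since $c'$ is arbitrary, this contradicts the randomized Gap-ETH.\hfill$\Box$

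\end{document}
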